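# A Sharp Threshold for Dependency Structure Misspecification in Multi-Source Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Data programming replaces hand labels with the noisy votes of labeling functions (LFs), which a label model aggregates. Dependencies among LFs are rarely known and are usually left out of this model. Rühling Cachay, Boecking and Dubrawski (2021) bound the downstream excess risk by the total weight $s$ of the omitted dependencies plus an uncontrolled parameter error. Their bound is vacuous once $s\ge1$.

We determine how large $s$ can be. The critical value is the Bhattacharyya distance $B$ between the independent part of the model and uninformative voting. It grows linearly with the number of LFs of a given quality. From $n$ unlabeled points and $m$ LFs, with no knowledge of the dependencies, we learn an independent label model that adds only $O(e^{-2(B-s)}+m\log n/n)$ to the excess risk. At $s=B+O(\log(nB))$, every learner has constant excess risk in the worst case. We also reach the threshold to first order in polynomial time, and find the exact minimax error exponent for many weak LFs.

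## 1 Introduction

Labeled data are often the most expensive part of a learning system. In data programming (Ratner et al., 2016), a user instead writes heuristics that vote on a data point or abstain. A latent variable model turns the votes into probabilistic labels, and these train a downstream classifier.

Heuristics written for one task tend to share their mistakes, yet the usual label model treats them as independent given the class. Rühling Cachay et al. (2021) studied the cost of this simplification. If the true model has accuracy weights $\mu_1$ and dependency weights $\mu_2$, and the labels come from an independent model with weights $\theta$, their main bound reads

$$R(\hat w)-R(w^*)\le\gamma+2\|\mu_1-\theta\|_1+\|\mu_2\|_1, \tag{1}$$

where $\gamma$ is the downstream training error. Since the loss lies in $[0,1]$, a single dependency of unit weight makes (1) trivial. The bound also leaves open whether a good $\theta$ can be learned from dependent votes at all.

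**Contributions** We first show that the last two terms of (1) can be multiplied by a factor that is at most one and can be exponentially small (Theorem 1). Our main result removes both terms for a learned label model, up to a vanishing remainder, whenever $\|\mu_2\|_1$ is well below an explicit threshold $B$ (Theorem 2). A lower bound matches $B$ up to an additive logarithm (Theorem 3). We then give a polynomial-time learner for $\|\mu_2\|_1\le(1-\varepsilon)B$ (Theorem 4) and the exact minimax exponent for weak LFs (Theorem 5). Lastly, we show that maximum likelihood can fail at any fixed fraction of the threshold (Proposition 6).

## 2 Related Work

**Data programming** Ratner et al. (2016, 2019) prove downstream guarantees when the dependency structure is correctly specified. For independent voters, the model goes back to Dawid & Skene (1979), and Gao et al. (2016) find its exact error exponent. The spectral estimator in Theorem 5 is of the type introduced by Ghosh et al. (2011). Our contribution there is its optimality under arbitrary dependencies.

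**Structure learning** Bach et al. (2017) and Varma et al. (2019) recover sparse dependency graphs from unlabeled votes. Work on adversarial crowds (Kleindessner & Awasthi, 2018; Ma & Olshevsky, 2020) allows arbitrary behavior by some voters while the others follow the independent model. We assume no sparsity and no independent subset, and we estimate no structure.

**Model misspecification** The closest work is Rühling Cachay et al. (2021). The bound of Fu et al. (2020) contains a KL divergence term that does not shrink with the sample size. Chen et al. (2021) analyze Ising models in which each LF depends on at most one other, and remove the resulting estimation bias with medians. Balasubramanian et al. (2026) give Ising and latent factor models on which the conditional independence predictor keeps a constant excess risk. To our knowledge, the critical dependency strength has not been determined before.

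**Techniques** Selection by pairwise tests is classical (Devroye & Lugosi, 2001; Birgé, 2006), and Suresh et al. (2014) combine it with a spectral candidate list. Controlling all large subsets of a sample is the idea behind resilience (Steinhardt et al., 2018), and we do so by the method of types (Csiszár, 1998). Bounded dependency weight corresponds to a density ratio neighborhood in the sense of DeRobertis & Hartigan (1981).

## 3 Problem setup

Let $(x,y)\sim\mathcal D$ with $y\in\{-1,1\}$, and let $\lambda=\lambda(x)\in\{-1,0,1\}^m$ collect the votes, with $0$ for abstention. The model with dependencies and the independent label model are

$$p_\mu(\lambda,y)\propto\prod_j\nu_j(\lambda_j)\,\exp\!\big(y\mu_1^T\lambda+\mu_2^T\phi_2(\lambda,y)\big),\qquad p_\theta(y\mid\lambda)=\sigma(2y\theta^T\lambda).$$

Here $\sigma$ is the sigmoid, and $\phi_2$ is any finite list of factors with values in $[-1,1]$. We write $s=\|\mu_2\|_1$.

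The propensity factors $\nu_j$ belong to a known set $\mathcal S$ of laws on $\{-1,0,1\}$. With *fixed coverage*, $\mathcal S$ contains only the uniform law, which gives exactly the model of Rühling Cachay et al. (2021). With *free coverage*, $\mathcal S$ contains every positive law with $\nu(1)=\nu(-1)$. Theorems 1–3 hold in both cases.

Let $z=y\lambda$ record which votes are correct, and let $Q$ be its law under $\mathcal D$. The *independent part* of $p_\mu$ is the product law $P$ with $P_j(z_j)\propto\nu_j(z_j)e^{\mu_{1j}z_j}$. A law of this form is *admissible* if $\mu_1\ge0$. Some sign convention is necessary, because $y$ and $-y$ explain unlabeled votes equally well.

With $b(U,V)=-\log\sum\sqrt{UV}$ denoting the Bhattacharyya distance, the threshold is

$$B=B(P)=\sum_jB_j,\qquad B_j=\min_{\nu\in\mathcal S}b(P_j,\nu).$$

Writing $Z_j=P_j(0)+2\sqrt{P_j(1)P_j(-1)}$, we have

$$B_j=\frac12\log\Big(3-\frac6{1+2\cosh(\mu_{1j}/2)}\Big)\ \ \text{(fixed)},\qquad B_j=\frac12\log\frac2{1+Z_j}\ \ \text{(free)}. \tag{2}$$

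A downstream model $f_w$ has risk $R(w)=\mathbb E\,L(f_w(x),y)$ with $L\in[0,1]$, minimized by $w^*$. Its noise-aware risk $R_\theta(w)$ replaces $y$ by $\tilde y\sim p_\theta(\cdot\mid\lambda)$. As in (1), the trained parameter $\hat w$ satisfies $R_\theta(\hat w)\le\inf_wR_\theta(w)+\gamma$. The *label error* is

$$\operatorname{err}(\theta)=\Pr(\tilde y\ne y)=\mathbb E_Q\,\sigma(-2\theta^Tz).$$

Bound (1) rests on two assumptions, which we use only where stated.

- **(A1)** The pair $(\lambda,y)$ has law $p_\mu$.
- **(A2)** The label $y$ is independent of $x$ given $\lambda$.

The learner sees $n\ge2$ i.i.d. vote vectors $\lambda^1,\dots,\lambda^n$ and no labels. For $\delta\in(0,1)$, put $J=2m\log(n+1)+\log(1/\delta)$.

## 4 Theoretical analysis

All proofs are in Appendix A.

**Bound on the generalization risk of a given label model** We begin in the setting of (1).

**Theorem 1.** *For every $\mathcal D$ and $\theta$, we have $R(\hat w)-R(w^*)\le\gamma+2\operatorname{err}(\theta)$. Under (A1) and (A2), moreover,*

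$$R(\hat w)-R(w^*)\le\gamma+\big(\|\mu_1-\theta\|_1+s\big)\min\{1,\,2\operatorname{err}(\theta)\}, \tag{3}$$

$$2\operatorname{err}(\theta)\le\exp\big(2s+\tfrac12\|\mu_1-\theta\|_2^2-4B\big). \tag{4}$$

Thus (3) implies (1) for all parameters. The harder task is to find a $\theta$ with small label error.

**Learning the label model** Given some vectors in $\{-1,0,1\}^m$, let $q_j$ be the empirical law of their $j$th coordinates, and let $q=\prod_jq_j$. Define their score

$$H(q)=\sum_j\operatorname{sign}\big(q_j(1)-q_j(-1)\big)\,\inf_{\nu\in\mathcal S}\operatorname{KL}(q_j\|\nu).$$

The score adds up the evidence from LFs that look better than random and subtracts the evidence from those that look worse.

A *candidate* is a vector $v\in\mathbb Z^m$ with $v^T\lambda\ne0$ for all nonzero $\lambda\in\{-1,0,1\}^m$. Candidate directions are dense in the sphere, since $3^mv+(1,3,\dots,3^{m-1})$ is a candidate for every integer vector $v$. The *tournament* on a list of candidates proceeds as follows.

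1. For each pair $v,v'$, let $S$ be the set of rows $i$ on which $v^T\lambda^i$ and $v'^T\lambda^i$ have opposite signs.
2. Say that $v$ *fails* this match if $S\neq\emptyset$ and the vectors $\operatorname{sign}(v^T\lambda^i)\lambda^i$, $i\in S$, have score $H\le0$.
3. Let $\operatorname{cost}(v)$ be the largest $|S|$ among the matches that $v$ fails, or $0$ if it fails none.
4. Choose $\hat v$ of least cost and return $\hat\theta=\hat v\log n$.

The procedure uses none of $\phi_2$, $\mu$, $s$ or $B$. Even with all candidates on the list, it compares only finitely many labelings of the sample.

**Bound on the generalization risk below the threshold** Let $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\mathbb E_P(Q/P)^\alpha$ be the Rényi divergence, with $D_\infty=\log\max(Q/P)$.

**Theorem 2 (main result).** *Run the tournament on all candidates and train $\hat w$ with $p_{\hat\theta}$. Under (A1) with $\mu_1\ge0$, with probability at least $1-\delta$,*

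$$R(\hat w)-R(w^*)\le\gamma+C\Big(e^{-2(B-\|\mu_2\|_1)}+\frac{m\log n+\log(1/\delta)}n\Big), \tag{5}$$

*where $C$ is an absolute constant. The bound has two extensions.*

*(a) For an arbitrary $\mathcal D$, any admissible $P$ and any $\alpha\in(1,\infty]$, it holds with the exponential term replaced by*
$$\exp\big(-(1-1/\alpha)\,(2B(P)-D_\alpha(Q\|P))\big).$$

*(b) Suppose the factors in (A1) depend on $(\lambda,y)$ only through $z$. Let $d_j$ be the sum of $|\mu_{2l}|$ over the factors $l$ that involve LF $j$, and let $\Gamma=\sum_jd_j^2$. Then $\|\mu_2\|_1$ in (5) can be replaced by $\sqrt{B\Gamma}$.*

The theorem does not use (A2), and part (a) also drops (A1). Part (b) covers all five factor types of Rühling Cachay et al. (2021); see Appendix B. If each LF occurs in at most $k$ pairwise factors, then $\Gamma\le2k\|\mu_2\|_2^2$, so an $\ell_2$ condition replaces the $\ell_1$ condition.

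**Lower bound above the threshold** In the *basic task*, $x=\lambda$, the loss is the 0–1 loss, and $f_w$ ranges over all classifiers. Here (A2) holds automatically, and thresholding any label model gives $\gamma=0$. A lower bound for this task therefore concerns the label model alone.

**Theorem 3.** *Take any admissible independent part with $B\ge4$, and suppose that*

$$s\ge B+\tfrac12\log\big(160\,n(B+3)\big).$$

*One can append equally many LFs of accuracy weight zero, which leaves $B$ unchanged, so that the following holds. There are two distributions satisfying (A1) with $\|\mu_2\|_1=s$, both with this independent part up to the order of the LFs, such that every learner has expected excess risk at least $1/6$ in the basic task under one of them. This remains true if the learner is credited with the better of its classifier and the negation of that classifier.*

**Reaching the threshold in polynomial time** Let $\hat\Sigma=\frac1n\sum_i\lambda^i(\lambda^i)^T$. Take a $d^{-1/2}$-net of the unit sphere in the span of its top $d$ eigenvectors. Round each net point to a candidate whose direction is within $d^{-1/2}$ of it. This *spectral list* has at most $(3\sqrt d)^d$ members, so for fixed $d$ its tournament runs in polynomial time.

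**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a $d$ with the following property. Assume fixed coverage, (A1), $\mu_1\ge0$, $s\le(1-\varepsilon)B$, $B\ge d$ and $n\ge dJ$. Then, with probability at least $1-\delta$, the tournament on the spectral list gives $R(\hat w)-R(w^*)\le\gamma+\varepsilon$.*

**The exact exponent for weak LFs** Assume fixed coverage and put $K(P)=\frac3{16}\|\mathbb E_Pz\|_2^2$. As $\max_j\mu_{1j}\to0$, both $K(P)$ and $B(P)$ equal $(1+o(1))\|\mu_1\|_2^2/12$. Let $\mathcal E$ be the minimax expected excess risk in the basic task over all $p_\mu$ with $\mu_1\ge0$, $K(P)\ge K$ and $\|\mu_2\|_1\le s$.

**Theorem 5.** *Let $K\to\infty$ and $s/K\to\kappa\in(0,1)$, with $K=o(m)$, $m=o(nK)$ and $\log n=o(K)$. Then*

$$\mathcal E=\exp\big(-(4+o(1))(K-s)\big).$$

*Let $v$ be a top unit eigenvector of $\hat\Sigma$, signed so that its positive part has the larger norm. For any downstream task, $\hat\theta=\sqrt m\,v$ gives excess risk at most $\gamma+\exp(-(4-o(1))(K-s))$ with probability at least $1-e^{-m}$.*

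**Interpretation** When $n\gg m\log n$, the worst-case cost of unknown dependencies vanishes if $B-s\to\infty$. It is constant once $s-B$ exceeds roughly $\frac12\log(nB)$. Theorem 3 applies to every accuracy profile. Hence $B$ is, up to this logarithm, the largest possible threshold among those that ignore the order of the LFs and the presence of uninformative ones.

With free coverage, $2B_j$ is the cutoff rate (Gallager, 1968) of the channel from the label to LF $j$. Each LF thus contributes half its cutoff rate to the tolerable dependency weight.

## 5 Examples

### 5.1 Size of the threshold

Take fixed coverage and $1000$ LFs with $\mu_{1j}=1$. Under $P$, each is right on about 88% of its votes, and (2) gives $B\approx72.8$. Bound (1) is trivial from $s=1$ onward, while the exponential term in (5) is below $e^{-25}$ at $s=60$.

Now place each LF in three pairwise factors from Appendix B, each of weight $0.05$. Then $s=75>B$, but $\Gamma=22.5$, and Theorem 2(b) gives an exponential term below $e^{-64}$.

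### 5.2 Failure of maximum likelihood

The standard way to fit an independent label model does not have this robustness.

**Proposition 6.** *Assume fixed coverage. For every $\varepsilon>0$ there are $c>0$ and distributions satisfying (A1), with $\mu_1\ge0$, $B\to\infty$ and $s\le\varepsilon B$, on which every maximizer $\theta$ of the independent model's population marginal likelihood has $\operatorname{err}(\theta)\ge c$.*

In the construction, a small group of LFs nearly always votes as a block. The likelihood mistakes this agreement for accuracy and follows the group when it is wrong. The tournament instead compares two labelings only on the rows where they differ.

## 6 Discussion and Future Work

**Discussion** From their experiments, Rühling Cachay et al. (2021) advise modeling few dependencies, if any. Our results give a range in which that advice is provably sound. Well below the threshold, an independent label model has vanishing error, provided it is fitted robustly. Above it, no method can help in the worst case, including structure learning.

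**Future work** The lower bound uses one high-order factor, and the sharp threshold for pairwise factors remains open. Our learners return nearly hard labels and are not designed for calibration. When $B$ is small, Theorem 2 is uninformative and only Theorem 1 improves on (1). It would also be useful to attain the full rate (5) in polynomial time, to treat LFs that vote for only one class, and to test the tournament on real data.

## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.
- S. Bach, B. He, A. Ratner, and C. Ré. Learning the structure of generative models without labeled data. *ICML*, 2017.
- K. Balasubramanian, A. Podkopaev, and S. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.
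- M. Chen, B. Cohen-Wang, S. Mussmann, F. Sala, and C. Ré. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. *AISTATS*, 2021.
- I. Csiszár. The method of types. *IEEE Trans. Information Theory*, 44, 1998.
- A. Dawid and A. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.
- L. DeRobertis and J. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9, 1981.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian, and C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. *ICML*, 2020.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016.
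- A. Ghosh, S. Kale, and P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. *EC*, 2011.
- M. Kleindessner and P. Awasthi. Crowdsourcing with arbitrary adversaries. *ICML*, 2018.
- Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*, 2020.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Ratner, C. De Sa, S. Wu, D. Selsam, and C. Ré. Data programming: Creating large training sets, quickly. *NeurIPS*, 2016.
- A. Ratner, B. Hancock, J. Dunnmon, F. Sala, S. Pandey, and C. Ré. Training complex models with multi-task weak supervision. *AAAI*, 2019.
- S. Rühling Cachay, B. Boecking, and A. Dubrawski. Dependency structure misspecification in multi-source weak supervision models. arXiv:2106.10302, 2021.
- J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
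- A. Suresh, A. Orlitsky, J. Acharya, and A. Jafarpour. Near-optimal-sample estimators for spherical Gaussian mixtures. *NeurIPS*, 2014.
- P. Varma, F. Sala, A. He, A. Ratner, and C. Ré. Learning dependency structures for weak supervision models. *ICML*, 2019.

## A Proofs of the theoretical analysis

### A.1 Problem setup recap

The unobserved rows $z^i=y^i\lambda^i$ are i.i.d. with law $Q$, and $\hat Q$ is their empirical law. For a measure $U$, write $\bar U(z)=U(-z)$. Unmarked norms are Euclidean. Under (A1), $Q(z)\propto P(z)\sum_ye^{\mu_2^T\phi_2(yz,y)}$, so

$$Q\le e^{2s}P. \tag{6}$$

Let $A_j(x)=\log\mathbb E_{\nu_j}e^{xz_j}$, so that $0\le A_j(x)\le x^2/2$ and $Z_j=e^{-A_j(\mu_{1j})}$.

With fixed coverage, every $A_j$ equals $A(x)=\log\frac{1+2\cosh x}3$, and $A''(x)=\frac{2\cosh x+4}{(1+2\cosh x)^2}\le\frac23$. In that case, with $a=\mathbb E_Pz$,

$$\mathbb E_P\,e^{u^T(z-a)}\le e^{\|u\|^2/3}\qquad\text{for all }u\in\mathbb R^m. \tag{7}$$

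**Lemma 1.** *The formulas (2) hold, and $A_j(\mu_{1j})\ge4B_j$. Consequently*
$$\mathbb E_Pe^{-\mu_1^Tz}=\sum\sqrt{P\bar P}=\prod_jZ_j\le e^{-4B}.$$

**Proof.** With fixed coverage, $B_j=\frac12A(\mu_{1j})-A(\mu_{1j}/2)$. Put $c=e^{A(\mu_{1j}/2)}\ge1$. The double angle formula gives $e^{A(\mu_{1j})}=c(3c-2)$, so $B_j=\frac12\log(3-2/c)$. The claimed inequality becomes $c(3c-2)\le c^4$, which follows from $(c-1)^2(c+2)\ge0$.

With free coverage, symmetry of $\nu$ and Cauchy–Schwarz give

$$\sum\sqrt{P_j\nu}=\sum\tfrac12\Big(\sqrt{P_j}+\sqrt{\bar P_j}\Big)\sqrt\nu\le\sqrt{(1+Z_j)/2}.$$

Equality holds for $\nu\propto(\sqrt{P_j}+\sqrt{\bar P_j})^2$, which lies in $\mathcal S$. The claimed inequality is now $Z_j\le((1+Z_j)/2)^2$. ∎

### A.2 Proof of the bound for a given label model (Theorem 1)

Since $R_\theta(\hat w)\le R_\theta(w^*)+\gamma$,

$$R(\hat w)-R(w^*)\le\gamma+2\sup_w|R(w)-R_\theta(w)|.$$

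The two losses agree when $\tilde y=y$, so the supremum is at most $\operatorname{err}(\theta)$.

Now assume (A1) and (A2), and put $\Delta=\|\mu_1-\theta\|_1+s$. Write $p=p_\mu(1\mid\lambda)=\sigma(u)$ and $p'=p_\theta(1\mid\lambda)=\sigma(u')$. Then $|u-u'|\le2\Delta$, and

$$|R(w)-R_\theta(w)|=\big|\mathbb E\big[(p-p')\big(L(f_w(x),1)-L(f_w(x),-1)\big)\big]\big|\le\mathbb E|p-p'|.$$

Because $\sigma'\le1/4$, we have $|p-p'|\le\Delta/2$. Also, $p(1-p')$ and $p'(1-p)$ have difference $p-p'$ and ratio $e^{u-u'}$, so

$$|p-p'|=\tanh\big(|u-u'|/2\big)\,\big[p(1-p')+p'(1-p)\big].$$

The first factor is at most $\Delta$, and the bracket has mean $\operatorname{err}(\theta)$. This proves (3).

Finally, $2\sigma(-2x)\le e^{-x}$ and (6) give

$$2\operatorname{err}(\theta)\le e^{2s}\,\mathbb E_Pe^{-\theta^Tz}=\exp\Big(2s+\sum_j\big[A_j(\mu_{1j}-\theta_j)-A_j(\mu_{1j})\big]\Big).$$

Lemma 1 yields (4). ∎

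### A.3 Proof of the bound below the threshold (Theorem 2)

Fix an admissible $P$ with weights $\mu_1$, and put $\beta=1-1/\alpha$ and $t=D_\alpha(Q\|P)$. For a nonnegative function $X$ of $\ell$ independent rows, Hölder's inequality gives

$$\mathbb E_QX^\beta\le e^{\beta\ell t}\,(\mathbb E_PX)^\beta. \tag{8}$$

**Lemma 2 (Score).** *Every product law $q$ satisfies $H(q)+\operatorname{KL}(q\|P)\ge2B$.*

**Proof.** We argue one coordinate at a time. If $q_j$ has positive mean, use that for every $\nu\in\mathcal S$, by Jensen's inequality,

$$\operatorname{KL}(q_j\|P_j)+\operatorname{KL}(q_j\|\nu)=-2\,\mathbb E_{q_j}\log\frac{\sqrt{P_j\nu}}{q_j}\ge2b(P_j,\nu)\ge2B_j.$$

Otherwise, the $j$th term of $H$ is at least $-\operatorname{KL}(q_j\|\nu_j)$. Since $\mu_{1j}\ge0$, Lemma 1 gives

$$\operatorname{KL}(q_j\|P_j)-\operatorname{KL}(q_j\|\nu_j)=A_j(\mu_{1j})-\mu_{1j}\,\mathbb E_{q_j}z_j\ge A_j(\mu_{1j})\ge2B_j.\qquad∎$$

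**Lemma 3 (Failed matches).** *With probability at least $1-\delta$, whenever any candidate $v$ fails a match on $\ell$ rows,*

$$\ell(2B-t)\le2\sum_{i:\,v^Tz^i<0}(\mu_1^Tz^i)_++\frac1\beta\Big(\ell\log\frac{4en}\ell+J\Big).$$

**Proof.** Fix a set $S$ of $\ell\ge1$ rows and signs $\xi\in\{-1,1\}^S$. Let $q$ be the empirical product law of $(\xi_iz^i)_{i\in S}$, and define

$$X=\prod_{i\in S}\frac{q(\xi_iz^i)}{P(z^i)}.$$

The law $q$ has at most $(n+1)^{2m}$ possible values. For each fixed value, the numerator sums to one over all choices of the rows. Hence $\mathbb E_PX\le(n+1)^{2m}$. By (8) and Markov's inequality,

$$\beta(\log X-\ell t)\le\ell\log(4en/\ell)+J \tag{9}$$

except with probability $\delta(4en/\ell)^{-\ell}$. There are at most $(2en/\ell)^\ell$ pairs $(S,\xi)$ of size $\ell$. So (9) holds for all pairs of all sizes, except with probability $\delta\sum_{\ell\ge1}2^{-\ell}=\delta$.

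Since $P(-z)=P(z)e^{-2\mu_1^Tz}$,

$$\log X=\ell\operatorname{KL}(q\|P)-2\sum_{i\in S:\,\xi_i=-1}\mu_1^Tz^i.$$

In a match, the vectors scored for $v$ are $\xi_iz^i$ with $\xi_i=\operatorname{sign}(v^Tz^i)$. If $v$ fails, Lemma 2 gives $\operatorname{KL}(q\|P)\ge2B$. Substituting in (9) proves the claim. ∎

**Lemma 4 (The winner).** *With probability at least $1-\delta$, for every list and every $v$ on it,*

$$\operatorname{err}(\hat\theta)\le2\hat Q(v^Tz\le0)+\frac{2\operatorname{cost}(v)+CJ}n.$$

**Proof.** Let $S$ be the set of rows on which $\hat v$ and $v$ disagree. Since $H(\bar q)=-H(q)$, at least one of the two fails their match if $S\ne\emptyset$. As $\hat v$ has least cost, $|S|\le\operatorname{cost}(v)$. A row with $\hat v^Tz^i\le0<v^Tz^i$ is nonzero and therefore lies in $S$. Thus

$$\hat Q(\hat v^Tz\le0)\le\hat Q(v^Tz\le0)+\operatorname{cost}(v)/n.$$

We now use Vapnik's relative deviation inequality (Anthony & Shawe-Taylor, 1993) with Sauer's lemma. For a class of sets of VC dimension at most $m$, with probability at least $1-\delta$, every set $E$ in the class satisfies

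$$Q(E)-\hat Q(E)\le2\sqrt{Q(E)\,\epsilon_n},\qquad\epsilon_n=\frac{m\log(2n+1)+\log(4/\delta)}n.$$

This implies $Q(E)\le2\hat Q(E)+4\epsilon_n$, and we apply it to the homogeneous halfspaces. Finally, $\hat v^Tz$ is an integer, so $\operatorname{err}(\hat\theta)\le Q(\hat v^Tz\le0)+n^{-2}$. ∎

**Proof of (a).** Put $\eta=e^{-\beta(2B-t)}$. By density, choose a candidate $v$ such that $\mu_1^Tz>0$ implies $v^Tz>0$ on $\{-1,0,1\}^m$. For this $v$, the sum in Lemma 3 vanishes. Every match it fails therefore has $\ell\log\frac\ell{4en\eta}\le J$, which gives

$$\operatorname{cost}(v)\le\max\{4e^2n\eta,\ J\}.$$

By Lemma 1, $P(\mu_1^Tz\le0)\le e^{-4B}$. Then (8) gives $Q(v^Tz\le0)\le Q(\mu_1^Tz\le0)\le\eta$. For any fixed event $E$, the Chernoff bound gives

$$\hat Q(E)\le2Q(E)+\log(1/\delta)/n \tag{10}$$

with probability at least $1-\delta$. Lemma 4 now shows that $\operatorname{err}(\hat\theta)\le C(\eta+J/n)$ with probability at least $1-3\delta$. Rescale $\delta$ and apply the first claim of Theorem 1. ∎

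**Proof of (5).** Take $\alpha=\infty$ in (a) and use (6). ∎

**Proof of (b).** We may assume $0<\Gamma<B$, since the other cases are trivial or follow from (5). Here $Q\propto Pe^\psi$, where $\psi=\mu_2^T\phi_2-\mathbb E_P\,\mu_2^T\phi_2$.

Changing $z_j$ changes $\psi$ by at most $2d_j$. The bounded differences inequality (McDiarmid, 1989) thus gives $\mathbb E_Pe^{\alpha\psi}\le e^{\alpha^2\Gamma/2}$. Since $\mathbb E_Pe^\psi\ge1$, we obtain $\beta t\le\alpha\Gamma/2$. At $\alpha=2\sqrt{B/\Gamma}$,

$$-\beta(2B-t)\le-2B+2B/\alpha+\alpha\Gamma/2=-2\big(B-\sqrt{B\Gamma}\big).\qquad∎$$

### A.4 Proof of the lower bound (Theorem 3)

**Lemma 5 (Overlap).** *For positive laws $V,N$ on a finite set, with $b=b(V,N)$,*

$$\sum\min(V\otimes N,\ N\otimes V)\ge\frac{e^{-2b}}{8(b+3)}.$$

**Proof.** Let $X,X'$ be independent copies of $\frac12\log(V/N)$ under the law $e^b\sqrt{VN}$. The left side equals $e^{-2b}\,\mathbb Ee^{-|X-X'|}$.

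Since $\mathbb Ee^{\pm X}=e^b$, we have $|X|<b+5/2$ with probability at least $1-2e^{-5/2}$. Partition this range into at most $2b+6$ intervals of length at most one. By Cauchy–Schwarz, $X$ and $X'$ fall in the same interval with probability at least $(1-2e^{-5/2})^2/(2b+6)$. The claim follows from $e^{-1}(1-2e^{-5/2})^2>1/4$. ∎

**Construction.** Let $V$ be admissible, and let $N$ be the product of the minimizers in the definition of $B(V)$. Then $N=\bar N$, $B(N)=0$ and $b(V,N)=B(V)$. For use in A.6, we also allow an extra block of LFs with admissible law $U$. Set

$$W=V\otimes N,\qquad W'=N\otimes V,\qquad P=U\otimes W,\qquad P'=U\otimes W'.$$

Let $\omega=\sum\min(W,W')$ and $\tau=\sum\min(U,\bar U)$, with $\tau=1$ if the extra block is empty. Negating the last block shows that $\min(W,\bar W')$ also has mass $\omega$. Define

$$G=\frac{U\otimes\min(W,W')}\omega,\qquad F=\frac{\min(U,\bar U)\otimes\min(W,\bar W')}\omega.$$

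These measures have masses $1$ and $\tau$. They satisfy $G,F\le P/\omega$ and $G,\bar F\le P'/\omega$. With $\epsilon=1/(10n)$, put

$$Q=(1-\epsilon)\frac{G+F}{1+\tau}+\epsilon P,\qquad Q'=(1-\epsilon)\frac{G+\bar F}{1+\tau}+\epsilon P'.$$

The two distributions draw $z$ from $Q$ or $Q'$, draw an independent uniform $y$, and set $\lambda=yz$. Call their risks $R$ and $R'$.

**Both distributions satisfy (A1).** The ratios $Q/P$ and $Q'/P'$ lie in $[\epsilon,2/\omega]$. Suppose that

$$s\ge B(V)+\tfrac12\log\big(160\,n(B(V)+3)\big). \tag{11}$$

Lemma 5 then gives $2/(\epsilon\omega)\le e^{2s}$. Each log ratio is therefore a constant plus $s\phi(z)$ for some $|\phi|\le1$. This is (A1) with a single factor of weight $s$.

**Every learner errs.** The components $F$ and $\bar F$ produce the same votes with opposite labels. The component $G$ produces the same votes with the same labels. Hence, for every classifier $f$,

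$$R(f)+R'(f)\ge(1-\epsilon)\frac\tau{1+\tau},\qquad R(f)+R'(-f)\ge(1-\epsilon)\frac1{1+\tau}.$$

Both right sides are at least $0.45\tau$, and the same bounds hold for $-f$. The two unlabeled samples can be coupled to coincide with probability at least $1-n\epsilon=0.9$. So under one of the distributions the learner's expected risk is at least $\frac12\cdot0.9\cdot0.45\,\tau>\tau/5$, even with the better of the two signs.

**The best risk is small.** When $z\sim P$, the Bayes risk is $\frac12\sum\min(P,\bar P)$, which is at most $\frac12e^{-4B(P)}$ by Lemma 1. Since $Q\le2P/\omega$, we get $R(w^*)\le e^{-4B(P)}/\omega$, and likewise for $R'$. Under (11), the worst-case expected excess risk is therefore at least

$$\frac\tau5-8\big(B(V)+3\big)\,e^{2B(V)-4B(P)}. \tag{12}$$

For Theorem 3, take the extra block to be empty. Then (12) equals $\frac15-8(B+3)e^{-2B}$, which exceeds $1/6$ for $B\ge4$. ∎

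### A.5 Proof of the polynomial-time bound (Theorem 4)

In this proof, $C$ may depend on $\varepsilon$ but not on $d$.

**Reduction to bounded weights.** Replace each $\mu_{1j}$ by $u_j=\min(\mu_{1j},T)$. On a truncated coordinate, the ratio of the old law to the new one is largest at $z_j=1$, where it is at most $1+e^{-T}+e^{-2T}$. The old and new values of $B_j$ both tend to $\frac12\log3$ as $T\to\infty$.

So for a large $T=T(\varepsilon)$, the new law, which we now call $P$, satisfies

$$t=D_\infty(Q\|P)\le(2-\varepsilon)B,\qquad B=B(P)\ge d/2.$$

By (2), $B_j/u_j^2$ is bounded away from zero for $u_j\in(0,T]$. Hence $\|a\|^2\le\|u\|^2\le CB$.

**Eigenvalues.** Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\hat\Sigma=\frac1n\sum_iz^i(z^i)^T$. Let $O$ be an $m\times d$ matrix with orthonormal columns, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. By (7),

$$\mathbb E_Q\,e^{\frac38\|O^T(z-a)\|^2}\le e^t\,\mathbb E_g\mathbb E_P\,e^{\sqrt{3/4}\;g^TO^T(z-a)}\le e^t\,\mathbb E_g\,e^{\|g\|^2/4}=e^t2^{d/2}.$$

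These matrices have an $m^{-1/2}$-net in operator norm of size at most $(3\sqrt m)^{md}\le e^{dJ}\le e^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every net point satisfies

$$\frac3{8n}\sum_i\|O^T(z^i-a)\|^2\le t+d+2\le CB.$$

Passing to the nearest net point changes $\|O^T(z-a)\|$ by at most $2$. Together with $\|a\|^2\le CB$, this gives

$$\rho_1+\dots+\rho_d=\max_O\operatorname{tr}(O^T\hat\Sigma O)\le CB.$$

**A good candidate.** Write $\|x\|_{\hat\Sigma}=(x^T\hat\Sigma x)^{1/2}$. Approximate the projection of $u$ on the top eigenspace by a positive multiple $v$ of a list member. Then

$$\|u-v\|_{\hat\Sigma}\le\|u\|\big(\sqrt{\rho_d}+2\sqrt{\rho_1/d}\big)\le CB/\sqrt d.$$

Lemma 1 gives $Q(u^Tz\le B)\le e^{t+B-4B}\le e^{-B}$. A row with $v^Tz^i\le0$ and $u^Tz^i>B$ has $(u-v)^Tz^i>B$. By (10) and Markov's inequality,

$$\hat Q(v^Tz\le0)\le2e^{-B}+J/n+C/d\le C/d.$$

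If $v^Tz^i<0$, then $(u^Tz^i)_+\le|(u-v)^Tz^i|$. So the sum in Lemma 3, taken with weights $u$ and $\beta=1$, is at most $CnB/\sqrt d$. Since $\ell\log(4en/\ell)\le3n$, that lemma gives

$$\varepsilon B\operatorname{cost}(v)\le CnB/\sqrt d+4n.$$

Lemma 4 now yields $\operatorname{err}(\hat\theta)\le C/\sqrt d$. We used four events, and replacing $\delta$ by $\delta/4$ changes only the constants. Choose $d$ large and apply Theorem 1. ∎

### A.6 Proof of the exact exponent (Theorem 5)

**Upper bound.** If $K(P)>K$, multiply both $K$ and $s$ by $K(P)/K$. This only strengthens the conclusion, so we may assume $\frac34\|a\|^2=4K$. Put $r=\sqrt{8s/3}$, so that $r^2/\|a\|^2\to\kappa/2<1/2$.

Fix a small $\varepsilon>0$ and define $\varphi$ by $\sin\varphi=(1+\varepsilon)r/\|a\|$. Then $\varphi$ stays below $\pi/4$ by a fixed margin. Let $\mathcal C$ be the cone of vectors at angle at most $\varphi$ to $a$. It contains the ball of radius $(1+\varepsilon)r$ around $a$.

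*Nonnegative combinations of the rows lie near the cone.* For a unit vector $u$, let $Y_i(u)=(u^T(z^i-a)-r)_+$. By (6) and (7), for $x\ge0$,

$$Q\big(Y_i(u)>x\big)\le e^{2s-3(r+x)^2/4}\le e^{-3x^2/4}.$$

Hence $\mathbb E\,e^{3Y_i(u)^2/8}\le2$. Take a set of at most $e^{C_\varepsilon m}$ unit vectors $u$ such that $\|x\|\le(1+\varepsilon)\max_uu^Tx$ for all $x$. By Markov's inequality and a union bound, with probability at least $1-e^{-m}$, all of them satisfy

$$\frac1n\sum_iY_i(u)^2\le C'_\varepsilon(1+m/n)=o(\|a\|^2).$$

For $g\in\mathbb R_+^n$, let $x_g=\frac1n\sum_ig_iz^i$, $\bar g=\frac1n\sum_ig_i$ and $|g|^2=\frac1n\sum_ig_i^2$. Cauchy–Schwarz gives, uniformly in $g$,

$$\|x_g-\bar ga\|\le(1+\varepsilon)r\bar g+o(\|a\|)\,|g|. \tag{13}$$

So $x_g$ is within $o(\|a\|)|g|$ of $\mathcal C$.

*The eigenvector lies near the cone.* Let $\rho$ be the top eigenvalue of $\hat\Sigma$, so that $\|x_g\|\le\sqrt\rho\,|g|$. Taking $g\equiv1$ in (13) shows that $\sqrt\rho\ge\|a\|/4$ eventually.

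Put $g_i^\pm=(\pm v^Tz^i)_+/\rho$ and $x^\pm=x_{g^\pm}$. Then $x^+-x^-=v$ and $|g^++g^-|=\rho^{-1/2}$. It follows that $\|x^\pm\|\le1$ and

$$\|x^++x^-\|\le1=\|x^+-x^-\|,$$

so $\langle x^+,x^-\rangle\le0$. By (13), both $x^\pm$ are within $o(1)$ of $\mathcal C$. Any two vectors in $\mathcal C$ have inner product at least $\cos2\varphi$ times the product of their norms. Therefore $\|x^+\|\|x^-\|=o(1)$, and one of $\pm v$ is within $o(1)$ of $\mathcal C$.

That vector has inner product at least $(\cos\varphi-o(1))\|a\|>\|a\|/\sqrt2$ with $a$. Since $a\ge0$, its positive part has norm greater than $1/\sqrt2$. The sign rule therefore selects it.

*Label error.* Let $c=\frac32v^Ta$, so that $0\le c\le2\sqrt m$. Then $\sigma(-2\sqrt m\,x)\le e^{-cx}$ for all real $x$. By (6) and (7),

$$\operatorname{err}(\sqrt m\,v)\le\exp\big(2s-\tfrac34(v^Ta)^2\big)\le\exp\big(2s-4K+2(1+\varepsilon)^2s+o(K)\big).$$

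Let $\varepsilon\to0$ slowly and apply Theorem 1. Since $K=o(m)$, the failure probability $e^{-m}$ is negligible in the expected risk.

**Lower bound.** Fix $\kappa'\in(0,\kappa)$. Take $h=\lfloor m/2\rfloor$ informative LFs with a common weight $c$, chosen so that $K(P)=K$. Then $c\to0$, $B(P)\sim K$ and $hA(c)\sim4K$.

Write $h=2h_0+h_1$ with $h_1/h\to\kappa'$. In the construction of A.4, let $V$ consist of $h_1$ of these LFs. Let $U=U_0\otimes U_0$ consist of the others, padded with uniform LFs to reach $m$ in total. The padding does not affect $\tau$. Since $B(V)\sim\kappa'K$ and $\log n=o(K)$, condition (11) eventually holds.

Negate the second copy of $U_0$ and apply Lemma 5 with $b(U_0,\bar U_0)=h_0A(c)$. This gives

$$\tau=\sum\min(U_0\otimes\bar U_0,\ \bar U_0\otimes U_0)\ge e^{-(4-4\kappa'+o(1))K}.$$

The subtracted term in (12) is $e^{-(4-2\kappa'+o(1))K}=o(\tau)$. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

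### A.7 Proof of the failure of maximum likelihood (Proposition 6)

Take $h$ independent LFs of weight $1$, each with mean $a_1=A'(1)\in(0,1)$. Then $B$ is a fixed multiple of $h$. Add an independent block of $k=\lfloor\varepsilon B\rfloor$ LFs of weight zero. For a small fixed $\eta>0$, their $z$-values are

- all $+1$, with probability $1-\eta-\eta^2$;
- all $-1$, with probability $\eta$;
- uniform, with probability $\eta^2$.

Let $y$ be uniform and independent of $z$. The ratio $Q/P$ lies in $[\eta^2,3^k]$. So (A1) holds with $s=\frac k2\log3+\log(1/\eta)$, which is at most $\varepsilon B$ for large $h$.

Up to a constant, the population log-likelihood is

$$\mathcal L(\theta)=\mathbb E_Q\log\cosh(\theta^Tz)-\sum_jA(\theta_j).$$

Let $I$ be the Legendre transform of $A$. It is even, convex and smooth on $(-1,1)$, and $I'(x)\to\infty$ as $x\to1$.

Let $\xi=-1$ in the second case above and $\xi=1$ otherwise. From $\log\cosh x\ge\xi x-\log2$,

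$$\sup\mathcal L\ge\sum_jI(\mathbb E\,\xi z_j)-\log2=hI\big((1-2\eta)a_1\big)+kI(1-\eta^2)-\log2.$$

Now suppose $\operatorname{err}(\theta)<\eta/4$, so that $Q(\theta^Tz\le0)<\eta/2$. Let $\xi'=1$ if $\theta^Tz>0$ and $\xi'=-1$ otherwise. Then $|\mathbb E\,\xi'z_j|\le|\mathbb Ez_j|+\eta$. From $\log\cosh x\le|x|$,

$$\mathcal L(\theta)\le\sum_jI(\mathbb E\,\xi'z_j)\le hI(a_1+\eta)+kI(1-\eta).$$

Subtracting and using convexity, for an absolute constant $C$,

$$\sup\mathcal L-\mathcal L(\theta)\ge k(\eta-\eta^2)\,I'(1-\eta)-Ch\eta-\log2.$$

The ratio $k/h$ tends to a positive constant. So the right side is positive for a sufficiently small $\eta$ and all large $h$. Every maximizer therefore has label error at least $\eta/4$. ∎

## B Factor Definitions

The five pairwise factors of Rühling Cachay et al. (2021), the first two of which are due to Ratner et al. (2016), are functions of $(z_j,z_k)$ alone. Theorem 2(b) therefore applies to them. Each is zero outside the listed cases.

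| Factor | Value $+1$ | Value $-1$ |
|---|---|---|
| fixing | $(-1,1)$ | $(0,\pm1)$ |
| reinforcing | $(1,1)$ | $(0,\pm1)$ |
| priority | $(-1,1)$ | $(1,-1)$ |
| bolstering | $(1,1)$ | $z_j=z_k\ne1$, or $z_j=-z_k\ne0$ |
| negated | $(-1,1)$ | $(1,-1)$, or $z_j=z_k\ne0$ |

The original proof of (1) passes through the posterior bound $\frac12\|\mu_1-\theta\|_1+\frac14\|\mu_2\|_1$. That step needs each factor to change by at most one when $y$ is flipped, which fails for the last three types. For example, with $\mu_1=\theta=0$ and one priority factor of weight $s\in(0,1]$, the posteriors differ by $\frac12\tanh s>s/4$ on conflicting votes. Theorem 1 needs no such condition, so it also establishes (1) for these factors.
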